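\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\lreg}{\lambda_{\mathrm{reg}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Counting SGD Spikes in Neural Networks:\\ A Logarithmic Ladder above a Bounded Bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

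\begin{document}
\maketitle

\begin{abstract}
When a two-layer network of width $k$, proportional to the input dimension, is trained by online stochastic gradient descent (SGD), spikes appear in the Gram matrix of the weights orthogonal to the teacher. We determine how many there are after linearly many steps. The count is set by the initialization of the second layer. For a $\tanh$ network whose initial output weights take $L$ distinct nonzero magnitudes, exactly $L$ eigenvalues are of order $k$ and all others stay bounded. If the output weights are instead uniform on an interval, the eigenvalues descend geometrically from order $k$ to order one, so there are $\Theta(\log k)$ spikes. No spiked model of fixed rank describes these weights, even for a single-index teacher. The results extend to other smooth activations and initial laws. They hold for all constant step sizes and all bounded nonconstant teachers of fixed index, including labels that are pure noise. The proof shows that the trained neurons lie along a single analytic curve, up to a matrix of bounded operator norm, and that gradient noise excites the modes of this curve at a matching exponential scale.
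\end{abstract}

\section{Introduction}

The spectrum of a trained weight matrix is commonly read as a random bulk together with a few outliers. Theory supports this reading when training is short. One large gradient step adds one spike \cite{Ba,Cui,Dandi}, two steps add a number determined by the step sizes \cite{MH}, and dynamical mean-field theory follows the outliers created by a bounded number of updates \cite{LPB}.

Online SGD at proportional width falls outside these analyses. In dimension $n$ it makes order $n$ rank-one updates, each of operator norm of order one and each depending nonlinearly on its predecessors. Demir and Do\u{g}an \cite{DD} recently studied this regime. They observed spikes in the Gram matrix of the teacher-orthogonal weights, attributed them to teacher-induced structure in the gradient noise, and related them to the test error. Their approximation of this structure has few modes at each step, but they point out that its accumulated rank could be as large as the width. This leaves a basic question:

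\emph{How many spikes does SGD create, and what sets their number?}

One might expect the answer to depend on the number of teacher directions. We show that it depends instead on the law of the initial output weights. Neurons with the same initial output weight $\theta$ acquire a common displacement $\bar f_t(\theta)$, and the matrix that remains after subtracting these displacements has bounded operator norm. The spikes are therefore the principal components of the curve $\theta\mapsto\bar f_t(\theta)$.

Two effects determine these components. Averaging over the random first layer smooths the activation and makes the curve analytic, so its $j$-th component is exponentially small in $j$. In the other direction, existing spikes give the preactivations a shared Gaussian field. The activation takes powers of this field, and the gradient noise writes those powers back into the weights. The $j$-th component is consequently no smaller than exponential. Since the Gram matrix sums over $k$ neurons, order $\log k$ components rise above the bulk.

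\noindent Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For bounded initial output weights and arbitrary bounded labels, all but $O(\log k)$ eigenvalues stay below a constant (Theorem~\ref{thm:upper}).
\item For finitely supported initializations we count the diverging eigenvalues exactly, and find that the count does not depend on the teacher (Theorem~\ref{thm:discrete}).
\item For continuous initializations we prove a matching geometric lower bound, which gives $\Theta(\log k)$ spikes (Theorem~\ref{thm:ladder}).
\end{enumerate}

\paragraph{Related work ---} In \cite{DD} the one-step recursion of the complement Gram matrix is proved, and the spikes themselves are shown by simulation. The closest counting theorem is due to Moniri and Hassani \cite{MH}. After two gradient steps of sizes $k^{\alpha_1}$ and $k^{\alpha_2}$, with $\alpha_1,\alpha_2<1/2$ and a polynomial activation, they obtain up to $\lfloor\alpha_2/(1/2-\alpha_1)\rfloor$ additional outliers, carried by entrywise powers of the initial output weights. In that range a typical neuron moves by $o(1)$. Here both layers are trained for order $n$ steps and neurons move by order one, so no finite expansion around initialization reaches the bulk scale. Appendix~\ref{app:related} discusses other work and the origins of our tools.

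\paragraph{Notation ---} Let $\mathcal F_t$ be generated by the initialization and the samples with index below $t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for entrywise products. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The constants $c,C>0$ may change between lines and depend on the fixed parameters, but not on $n$, $t$ or $j$. We always take $n$ sufficiently large.

\section{Problem setting}

We use the model of \cite{DD}, with label noise allowed.

\paragraph{Teacher model (multi-index) ---} The label of an input $x\in\R^n$ is $y=g(\Xi^\top x,\varepsilon)$, where $\Xi\in\R^{n\times k_\star}$ has orthonormal columns and $\varepsilon$ is a noise variable. The function $g$ may ignore either argument.

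\paragraph{Student (two-layer neural network) ---} The prediction is $\hat y(x)=\frac1k\sum_{i=1}^k a_i\sigma(f_i^\top x)$. The vectors $f_i$ are the rows of $F\in\R^{k\times n}$.

\paragraph{Training ---} Put $\gamma=\eta_f/k$, $\gamma_a=\eta_a/k$ and $e_t=\hat y_t(x_t)-y_t$. One SGD step is
\begin{equation}
\begin{aligned}
F_{t+1}&=F_t-\gamma\,v_tx_t^\top,\qquad v_t=e_t\,a_t\circ\sigma'(F_tx_t),\\
a_{t+1}&=a_t-\gamma_a\big(e_t\,\sigma(F_tx_t)+\lreg a_t\big).
\end{aligned}
\label{eq:sgd}
\end{equation}

\paragraph{Subspace decomposition ---} With $P_\perp=I-\Xi\Xi^\top$, the \emph{complement Gram matrix} is
\[
\Sigma_t=F_tP_\perp F_t^\top .
\]
By interlacing, $\lambda_{j+k_\star}(F_tF_t^\top)\le\lambda_j(\Sigma_t)\le\lambda_j(F_tF_t^\top)$.

\subsection{Assumptions}

\begin{enumerate}[itemsep=0pt]
\item[\textbf{A1.}] The inputs $x_t\sim\mathcal N(0,I_n)$, the noises $\varepsilon_t$ and the initialization are all independent. The $\varepsilon_t$ have a fixed common law.
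\item[\textbf{A2.}] The index $k_\star\ge1$ and the function $g$ are fixed, $g$ is bounded and measurable, and $\Var(y)>0$.
\item[\textbf{A3.}] $\sigma\in W^{3,\infty}(\R)$, and $\kappa_\sigma:=\E\sigma'(Z)\ne0$ for $Z\sim\mathcal N(0,1)$.
\item[\textbf{A4.}] $k/n\to\alpha\in(0,\infty)$. The numbers $\eta_f>0$, $\eta_a\ge0$, $\lreg\ge0$ and $0<\tau_0<\tau$ are fixed. We put $T=\lfloor\tau n\rfloor$ and, without loss of generality, take $\tau\ge1$.
\item[\textbf{A5.}] The $f_{i,0}$ are i.i.d.\ $\mathcal N(0,I_n/n)$. Independently, the $\theta_i:=a_{i,0}$ are i.i.d.\ from a sub-Gaussian law $\mu$ with $\mu(\{0\})=0$.
\end{enumerate}

Write $\Hs u(\phi,\rho)=\E\,u(\phi+\sqrt\rho Z)$ for Gaussian smoothing, and let $\kappa_p(q)=\partial_\phi^p\Hs\sigma'(0,q)$ be the Hermite coefficients of $\sigma'$ at variance $q$. Theorem~\ref{thm:ladder} alone requires two further conditions, for some $\delta_0\in(0,1)$.
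\begin{enumerate}[itemsep=0pt]
\item[\textbf{B1.}] On some nondegenerate interval, $\mu$ dominates $\delta_0$ times Lebesgue measure.
\item[\textbf{B2.}] For each $j\ge1$ there is an integer $p\in[j,j/\delta_0]$ such that $|\kappa_p(q)|\ge\delta_0^{\,p}\sqrt{p!}$ whenever $|q-1|\le\delta_0$.
\end{enumerate}

\paragraph{Discussion of assumptions ---} Conditions \textbf{A3} and \textbf{B2} hold for $\tanh$, $\operatorname{erf}$, $\arctan$ and the logistic function. Each has $\sigma'(h)=\int\cos(\omega h)s(\omega)\,d\omega$ with an integrable $s(\omega)\ge ce^{-C\omega^2}$. Up to scaling, $s$ is $\omega/\sinh\omega$, a Gaussian, or $e^{-|\omega|}$. For even $p$ and $0<q\le2$, this gives
\[
|\kappa_p(q)|=\int\omega^pe^{-q\omega^2/2}s(\omega)\,d\omega\ \ge\ c^{p+1}(p-1)!!\ \ge\ c^{p+1}\sqrt{p!/(p+1)}.
\]
As in the theorems of \cite{DD}, ReLU is not covered.

\paragraph{A derived event ---} Let $A_n$ be a constant bound on $|\theta|$ if $\mu$ has compact support, and a large multiple of $\sqrt{\log k}$ otherwise. Let $\cA_t$ be the event that
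\begin{gather*}
\|F_0\|\le2+\sqrt\alpha,\qquad \sum_i(\|f_{i,0}\|^2-1)^2\le3\alpha,\qquad \frac1k\sum_i\theta_i^2\le\E\theta_1^2+1,\\
\max_i|\theta_i|\le A_n,\qquad \|X_t\|\le(2+\sqrt\tau)\sqrt n,
\end{gather*}
where $X_t$ has rows $x_0,\dots,x_{t-1}$. These events decrease with $t$ and satisfy $\cA_t\in\mathcal F_t$. The event $\cA_T$ holds w.h.p.\ (Appendix~\ref{app:prelim}).

\section{Theoretical results}

Assumptions \textbf{A1}--\textbf{A5} are in force throughout. We first describe the trained weights up to bounded operator norm. We then count the spikes for discrete and for continuous initializations, and finally return to variance inflation.

\subsection{Geometry of the trained weights}

For each $\theta\in\R$ we define a \emph{coherent neuron} with output weight $\bar a_t(\theta)$, weight vector $\bar f_t(\theta)$ and private variance $\rho_t(\theta)$. It starts from $(\theta,0,1)$ and uses the samples and errors of the actual network. With $\langle u\rangle_t=\Hs u(\bar f_t^\top x_t,\rho_t)$, its update is
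\begin{equation}
\begin{aligned}
\bar a_{t+1}&=\bar a_t-\gamma_a\big(e_t\langle\sigma\rangle_t+\lreg\bar a_t\big),\\
\bar f_{t+1}&=\bar f_t-\gamma\,\bar v_tx_t,\qquad \bar v_t=e_t\bar a_t\langle\sigma'\rangle_t,\\
\rho_{t+1}&=\rho_t-2\gamma e_t\bar a_t\rho_t\langle\sigma''\rangle_t+\gamma^2\|x_t\|^2e_t^2\bar a_t^2\big(\langle\sigma'^2\rangle_t-\langle\sigma'\rangle_t^2\big).
\end{aligned}
\label{eq:coherent}
\end{equation}
The vector $\bar f_t(\theta)$ represents what neurons started at $\theta$ have in common, and $\rho_t(\theta)$ represents the squared norm of the rest.

Fix $A>0$ and a compact interval $\cJ\subset[-A,A]$, and let $\cI=\{i:\theta_i\in\cJ\}$. Let $F_t^{\cI}$ consist of the rows of $F_t$ indexed by $\cI$, and let $\bar F_t$ have rows $\bar f_t(\theta_i)$, $i\in\cI$. Without an argument, $\bar v_t$ denotes the vector $(\bar v_t(\theta_i))_{i\in\cI}$. Let $Q_j$ be the orthogonal projector onto the span of the vectors $(\theta_i^m)_{i\in\cI}$, $0\le m<j$.

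\begin{lemma}[The coherent neurons form an analytic curve]
\label{lem:analytic}
W.h.p., for all $t\le T$, the map $\bar f_t$ is $C$-Lipschitz on $[-A,A]$ and
\begin{equation}
\|(I-Q_j)\bar F_t\|_F^2+\E_t\|(I-Q_j)\bar v_t\|^2\le Cke^{-cj}\qquad\text{for all }j\ge0.
\label{eq:poly}
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
We run \eqref{eq:coherent} for complex $\theta$ and show that it remains bounded in a neighborhood of $[-A,A]$ that does not shrink with $n$. Chebyshev approximation then gives \eqref{eq:poly}. The full proof is in Appendix~\ref{app:analytic}.
\end{proof}

The projectors $Q_j$ depend neither on time nor on the teacher. This is why the modes injected at different steps cannot accumulate to a large rank.

\begin{lemma}[The remainder has bounded operator norm]
\label{lem:bulk}
W.h.p., for all $t\le T$,
\[
\|F_t^{\cI}-\bar F_t\|\le C,\qquad \sum_{i\in\cI}\big(\|f_{i,t}\|^2-\|\bar f_t(\theta_i)\|^2-\rho_t(\theta_i)\big)^2\le C .
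\]
\end{lemma}

\begin{proof}[Proof sketch]
The map $x\mapsto\sigma'(F_tx)$ can have Lipschitz constant of order $\sqrt k$, so a direct concentration bound is too weak. An interpolation that controls the row norms bounds the second moment of $v_t-\bar v_t$ in terms of the remainder alone. A barrier argument closes the resulting feedback loop without a logarithmic loss. The full proof is in Appendix~\ref{app:bulk}.
\end{proof}

\begin{theorem}[At most logarithmically many spikes]
\label{thm:upper}
If $\mu$ has compact support, then w.h.p., for all $t\le T$ and $j\le k$,
\[
\lambda_j(\Sigma_t)\le\lambda_j(F_tF_t^\top)\le Cke^{-cj}+C .
\]
The constants depend on the teacher only through $\|g\|_\infty$, and the bound remains true if $k_\star$ grows with $n$.
\end{theorem}

\begin{proof}
Choose $\cJ$ to contain the support of $\mu$. Weyl's inequality and the two lemmas give $s_j(F_t)\le\|(I-Q_{j-1})\bar F_t\|+C\le C\sqrt k\,e^{-cj}+C$. The proofs of both lemmas use the labels only through the bound $|e_t|\le C$.
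\end{proof}

\subsection{Exact count for discrete initializations}

We prove that spikes are created early in training. The next lemma carries them to later times.

\begin{lemma}[Spikes persist]
\label{lem:persist}
W.h.p., for all $s\le t\le T$ and $j\le k$,
\[
\lambda_j(\Sigma_t)\ge e^{-C(1+A_n)}\lambda_j(\Sigma_s)-k^{2/3}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:persist}.
\end{proof}

\begin{theorem}[One spike for each initial output weight]
\label{thm:discrete}
Suppose that $\mu$ has compact support. The following bounds hold w.h.p., uniformly over $\tau_0n\le t\le T$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the support consists of $L_+<\infty$ points with $L_-$ distinct absolute values, then
\[
\lambda_{L_-}(\Sigma_t)\ge ck,\qquad \lambda_{L_++1}(F_tF_t^\top)\le C.
\]
If $\sigma$ is odd, the second bound holds with $L_-$ in place of $L_+$. If $\sigma'$ is not even, the first holds with $L_+$ in place of $L_-$.
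\item If the support is infinite, then for each fixed $j$ there is $c_j>0$ with $\lambda_j(\Sigma_t)\ge c_jk$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:theorems}.
\end{proof}

\begin{remark}[The teacher does not enter the count]
The bounds in (i) match when $\sigma$ is odd, when $\sigma'$ is not even, or when $L_-=L_+$. In these cases $\Sigma_t$ and $F_tF_t^\top$ have the same number of diverging eigenvalues, and the teacher subspace adds none of its own. A $\tanh$ network with Rademacher output weights has exactly one, for every $k_\star$ and $g$.
\end{remark}

\subsection{A logarithmic ladder for continuous initializations}

\begin{theorem}[Geometric decay and logarithmic count]
\label{thm:ladder}
Assume also \textbf{B1}--\textbf{B2}. The following statements hold w.h.p., uniformly over $\tau_0n\le t\le T$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\mu$ has compact support, then
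\begin{equation}
ke^{-Cj}+c\ \le\ \lambda_j(\Sigma_t)\ \le\ \lambda_j(F_tF_t^\top)\ \le\ Cke^{-cj}+C\qquad\text{for all }1\le j\le ck .
\label{eq:ladder}
\end{equation}
In particular, for fixed $\epsilon\in(0,1)$ and every threshold $u\in[2C,k^{1-\epsilon}]$, each matrix has $\Theta(\log k)$ eigenvalues above $u$.
\item For general sub-Gaussian $\mu$, including $\mathcal N(0,1)$, at least $c\log k$ eigenvalues of $\Sigma_t$ exceed $k^{3/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
After a short time the curve $P_\perp\bar f_t$ spans at least two directions. The $p$-th Hermite component of $\sigma'$ forms all degree-$p$ monomials in the two corresponding coordinates. These give $p+1$ modes of strength at least $e^{-Cp}$. A Remez inequality shows that the factor $e_t$ in the gradient cannot suppress them beyond an exponential scale. They therefore enter $\Sigma_t$, and Lemma~\ref{lem:persist} keeps them there. The full proof is in Appendices~\ref{app:creation} and~\ref{app:theorems}.
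\end{proof}

\paragraph{Are the spikes induced by the teacher? ---} The teacher enters the constants in \eqref{eq:ladder}, but the form of the bound is the same when the labels are independent coin flips. By contrast, replacing Rademacher output weights by uniform ones takes a $\tanh$ network from one spike to $\Theta(\log k)$.

\subsection{Consequences for variance inflation}

The complement contributes $\frac12\E_x\Var(\hat y_t(x)\mid\Xi^\top x)$ to the test error $\frac12\E_{x,y}(\hat y_t(x)-y)^2$. The effective predictor of \cite{DD} models this contribution using a loading matrix whose number of columns grows with the number of steps. The next proposition shows that a few directions carry it in the actual network.

\begin{proposition}[Few spikes carry the inflation]
\label{prop:inflation}
Suppose that $\mu$ has compact support. The following hold w.h.p.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
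\item Let $P_j$ project onto the span of $\Xi$ and the top $j$ right singular vectors of $F_tP_\perp$. For all $t\le T$ and all $j$,
\[
\E_x\Var\big(\hat y_t(x)\mid P_jx\big)\le Ce^{-cj}+C/k .
\]
\item Suppose that the bounds in Theorem~\ref{thm:discrete}(i) match at $L$, and let $\tau_0n\le t\le T$. Every unit vector $w$ in the span of the top $L$ right singular vectors of $F_t$ satisfies $\|P_\perp w\|\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the Gaussian Poincar\'e inequality and \eqref{eq:apriori}, the left side is at most
\[
k^{-2}\,\E_x\big\|(I-P_j)F_t^\top(a_t\circ\sigma'(F_tx))\big\|^2\le C\lambda_{j+1}(\Sigma_t)/k.
\]
Now apply Theorem~\ref{thm:upper}.

(ii) Let $V$ have these $L$ vectors as columns. Since $\|F_t-F_tVV^\top\|\le C$, we have
$c\sqrt k\le s_L(F_tVV^\top P_\perp)\le\|F_t\|\,s_L(P_\perp V)$. Moreover $\|F_t\|\le C\sqrt k$.
\end{proof}

Part (ii) limits what spectral pruning can achieve. No linear combination of the spike directions lies close to the teacher subspace.

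\section{Conclusion}

Up to bounded operator norm, online SGD at proportional width places the neurons on an analytic curve indexed by their initial output weights. A discrete initialization samples finitely many points of this curve and produces finitely many spikes. A bounded continuous one produces a geometric ladder of $\Theta(\log k)$ spikes.

Several questions remain. We do not match the two exponential rates in \eqref{eq:ladder}, and we do not locate the bulk edge or count outliers of bounded size. For Gaussian output weights we prove only the lower bound. For activations that fail \textbf{B2}, such as $\sin$, our results show that a bounded continuous initialization gives a count that diverges and is $O(\log k)$, without determining its order.

\appendix

\section{Related Work}
\label{app:related}

\subsection{Spectra of Trained Networks}
At proportional width, the bulk spectrum is invariant under gradient descent with small steps in the kernel scaling \cite{Wang}. One large step adds one spike to the weights \cite{Ba,Cui,Dandi} and can add several to the nonlinear feature matrix \cite{MLHD}. The framework of \cite{LPB} allows dependence between spikes and bulk, with the number of rank-one updates held fixed. A connection between smooth activations and low-rank updates is also studied in \cite{Xu}. We know of no earlier two-sided bound on the number of spikes after order $n$ nonlinear SGD steps at the step size considered here.

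\subsection{Order Parameters and Mean-Field Limits}
The overlap equations of \cite{SS,Veiga,Arn} approximate each entry of $F_tF_t^\top$ to accuracy about $n^{-1/2}$. This controls eigenvalues only to accuracy about $\sqrt k$, whereas Lemma~\ref{lem:bulk} works at the bulk scale. Indexing neurons by their initial output weight and replacing their random part by Gaussian smoothing are ideas from the dimension-free dynamics of \cite{ABM}; see also \cite{Arn}. In those limits the gradient noise vanishes, and the common displacement lies in the teacher subspace. The recursion \eqref{eq:coherent} retains the noise. Linear independence of powers of the output weights, which we use in Lemma~\ref{lem:finite}, also plays a role in \cite{ABM,MH}.

\subsection{Tools}
Exponential eigenvalue decay for analytic kernels is classical \cite{LR}. The potential in Appendix~\ref{app:bulk} adapts the barrier method of \cite{BSS,SV} to vectors whose covariance is controlled by the matrix being built. Deducing propagation of smallness from the Remez inequality of \cite{BG} is a standard technique. The Gram recursion in Appendix~\ref{app:persist} is that of \cite[Lemma 3.2]{DD}, and the sum $S_t$ in Appendix~\ref{app:bulk} is an analogue of their centered accumulator.

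\section{Preliminary estimates}
\label{app:prelim}

\subsection{A priori bounds}
With probability at least $1-2e^{-u^2/2}$, a standard Gaussian $t\times N$ matrix has norm at most $\sqrt N+\sqrt t+u$ and, if $t\le N$, least singular value at least $\sqrt N-\sqrt t-u$ \cite{DS}. Together with Chebyshev's inequality and the sub-Gaussian maximal inequality, this gives $\P(\cA_T)\to1$. It also gives, w.h.p.,
\begin{equation}
X_tP_\perp X_t^\top\succeq (n/9)I\qquad\text{for all }t\le n/4.
\label{eq:smin}
\end{equation}

We have $|e_t|\le\|\sigma\|_\infty\|a_t\|/\sqrt k+\|g\|_\infty$ and $\|a_{t+1}\|\le\|a_t\|+C|e_t|/\sqrt k$. By Gr\"onwall's inequality, on $\cA_0$, for all $t\le T$ and every value of the samples,
\begin{equation}
\|a_t\|\le C\sqrt k,\qquad |e_t|\le C,\qquad |a_{i,t}|\le|\theta_i|+C .
\label{eq:apriori}
\end{equation}
Since $f_{i,t}-f_{i,0}=-\gamma X_t^\top(v_{i,s})_{s<t}$, on $\cA_t$ we also have
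\begin{equation}
\|f_{i,t}-f_{i,0}\|\le C(1+|\theta_i|)\sqrt{t/n},\qquad \|F_t\|_F^2\le Ck .
\label{eq:rows}
\end{equation}
The same reasoning applies to \eqref{eq:coherent}. The Poincar\'e inequality gives $0\le\langle\sigma'^2\rangle_s-\langle\sigma'\rangle_s^2\le C\rho_s$, so $|\rho_{s+1}/\rho_s-1|\le C/n$ for $s<t$. Thus on $\cA_t$, for real $|\theta|\le A+1$,
\begin{equation}
|\bar a_t(\theta)-\theta|+|\log\rho_t(\theta)|\le Ct/n,\qquad \|\bar f_t(\theta)\|\le C\sqrt{t/n}.
\label{eq:real}
\end{equation}

\subsection{A martingale bound}
Suppose $\xi_t$ is $\mathcal F_{t+1}$-measurable and $\E_t|\xi_t|^p\le(C/n)^p$ for a fixed $p\ge2$. Burkholder's inequality bounds the $L^p$ norm of the maximal centered sum by $O(n^{-1/2})$. Hence
\begin{equation}
\P\Big(\max_{t\le T}\Big|\sum_{s<t}(\xi_s-\E_s\xi_s)\Big|>n^{-1/4}\Big)=O(n^{-p/4}).
\label{eq:mart}
\end{equation}
When a moment bound is available only on $\cA_s$, we apply martingale inequalities to the increments multiplied by $\mathbf 1_{\cA_s}$. This changes nothing on $\cA_T$.

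\subsection{Gaussian smoothing}
By \textbf{A3}, $\Hs\sigma'$ is Lipschitz on $\R\times[0,\infty)$, since its partial derivatives are $\Hs\sigma''$ and $\frac12\Hs\sigma'''$.

For bounded $u$, the formula $\Hs u(\phi,\rho)=(2\pi\rho)^{-1/2}\int u(h)e^{-(h-\phi)^2/(2\rho)}dh$ is holomorphic for $\phi\in\mathbb C$ and $\re\rho>0$. Let $[\rho_-,\rho_+]\subset(0,\infty)$ contain all variances allowed by \eqref{eq:real}. For $\phi'\in\R$, $\rho'\in[\rho_-,\rho_+]$ and $|\rho-\rho'|\le\rho_-/4$,
\begin{equation}
|\Hs u(\phi,\rho)|\le Ce^{C(\im\phi)^2},\qquad
|\Hs u(\phi,\rho)-\Hs u(\phi',\rho')|\le C\big(|\phi-\phi'|+|\rho-\rho'|\big)e^{C|\phi-\phi'|^2}.
\label{eq:heat}
\end{equation}
Indeed, $\re[(h-\phi)^2/\rho]\ge c(h-\re\phi)^2-C(\im\phi)^2$ whenever $|\rho-\rho'|\le\rho_-/2$. This proves the first bound on that larger set, and Cauchy's estimate gives the second.

Finally, for real vectors $f,f'$ and standard Gaussian $x$,
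\begin{equation}
\E\big[\Hs\sigma'(f^\top x,\rho)\,\Hs\sigma'(f'^\top x,\rho')\big]=\sum_{p\ge0}\frac{\kappa_p(\rho+\|f\|^2)\,\kappa_p(\rho'+\|f'\|^2)}{p!}\,(f^\top f')^p .
\label{eq:hermite}
\end{equation}
This is the chaos expansion $\E[UV]=\sum_p\langle\E\nabla^pU,\E\nabla^pV\rangle/p!$ \cite{NP}, applied with $\E\nabla^p\Hs\sigma'(f^\top x,\rho)=\kappa_p(\rho+\|f\|^2)f^{\otimes p}$.

\section{Proof of Lemma~\ref{lem:analytic} (analyticity)}
\label{app:analytic}

Run \eqref{eq:coherent} for complex $\theta$, with the bilinear product $\bar f_t^\top x_t$, for as long as $\re\rho_t>0$. For a constant $\delta\le1/2$ chosen below, put
\begin{gather*}
\mathsf Z_t=(\bar a_t,\bar f_t,\rho_t),\qquad D_t(\theta)=\|\mathsf Z_t(\theta)-\mathsf Z_t(\re\theta)\|^2,\\
\Omega_t=\{\theta\in\mathbb C:\operatorname{dist}(\theta,[-A,A])<\delta(2-t/T)\}.
\end{gather*}
Let $\epsilon_0\le(\rho_-/4)^2$ be a small constant that does not depend on $\delta$.

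\paragraph{Step 1: a single complex parameter.}
Fix $\theta\in\Omega_0$. Suppose that $\cA_t$ holds and $D_t(\theta)\le\epsilon_0$, and set $w=\bar f_t(\theta)-\bar f_t(\re\theta)$. The increment of $\mathsf Z_t(\theta)-\mathsf Z_t(\re\theta)$ has the form $(\zeta_1,\zeta_2x_t,\zeta_3)$ with scalars $\zeta_m$. By \eqref{eq:real} and \eqref{eq:heat},
\[
|\zeta_m|\le\zeta:=\frac Cn\Big(1+\frac{\|x_t\|^2}{n}\Big)\big(\sqrt{D_t}+|w^\top x_t|\big)e^{C|w^\top x_t|^2}.
\]
Therefore $|D_{t+1}-D_t|\le4\zeta(\sqrt{D_t}+|w^\top x_t|)+\zeta^2(2+\|x_t\|^2)$. Given $\mathcal F_t$, the real and imaginary parts of $w^\top x_t$ are centered Gaussians of variance at most $D_t\le\epsilon_0$. For small $\epsilon_0$, H\"older's inequality gives
\[
\big(\E_t|D_{t+1}-D_t|^{28}\big)^{1/28}\le C_1D_t/n,
\]
with $C_1$ independent of $\delta$.

Stop at the first time when $\cA_t$ fails or $D_t>\epsilon_0$. By \eqref{eq:mart} and Gr\"onwall's inequality, with probability $1-O(n^{-7})$ we have $D_t\le(4\delta^2+n^{-1/4})e^{C_1\tau}$ up to and including that time. Choose $\delta$ so that this is at most $\epsilon_0/4$. On this event and $\cA_T$, the process never stops.

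\paragraph{Step 2: all parameters at once.}
A square grid of mesh $n^{-3}$ has $O(n^6)$ points in $\Omega_0$. By Step~1, a Gaussian tail bound and a union bound, w.h.p.\ $\cA_T$ holds and every grid point satisfies, for all $t\le T$,
\[
D_t(\theta)\le\epsilon_0/4,\qquad |\im\bar f_t(\theta)^\top x_t|\le4\sqrt{\epsilon_0\log n}.
\]
On this event we show by induction that $\mathsf Z_t$ is holomorphic and $n^2$-Lipschitz on $\Omega_t$, with $D_t\le\epsilon_0$ there. This is clear for $t=0$.

Suppose it holds at time $t$. Then $\mathsf Z_{t+1}$ is holomorphic on $\Omega_t$. Each point of $\Omega_t$ is within $3n^{-3}$ of a grid point in $\Omega_t$, and $\|x_t\|\le C\sqrt n$. Hence $|\im\bar f_t^\top x_t|\le4\sqrt{\epsilon_0\log n}+1$ throughout $\Omega_t$. For small $\epsilon_0$, \eqref{eq:heat} bounds each $\langle u\rangle_t$ in \eqref{eq:coherent} by $n^{1/4}$. It follows that $\|\mathsf Z_{t+1}-\mathsf Z_t\|\le Cn^{-1/4}$. Together with \eqref{eq:real} and $D_t\le\epsilon_0$, this gives $\|\mathsf Z_{t+1}\|\le C$ on $\Omega_t$.

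Cauchy's estimate now bounds the derivative of $\mathsf Z_{t+1}$ by $CT/\delta\le n^2$ on the convex set $\Omega_{t+1}$. Comparison with a grid point gives $\sqrt{D_{t+1}}\le\sqrt{\epsilon_0}/2+6/n$ there, which completes the induction.

\paragraph{Step 3: polynomial approximation.}
The set $\Omega_T$ does not depend on $n$. On it we have $\|\bar f_t\|\le C$, so Cauchy's estimate gives the Lipschitz bound. For every value of the next sample, $\bar v_t(\theta)$ is holomorphic on $\Omega_T$. Also $\E_t|\bar v_t(\theta)|^2\le C$ there, by \eqref{eq:heat} and $\|\im\bar f_t\|^2\le\epsilon_0$.

The Chebyshev coefficients of both functions on $[-A,A]$ are contour integrals over a fixed Bernstein ellipse in $\Omega_T$ \cite[Chapter 8]{Tref}. By Minkowski's inequality, the $m$-th coefficients have norm at most $Ce^{-cm}$, in $\R^n$ and in conditional $L^2$ respectively. Truncating below degree $j$, evaluating at the $\theta_i$ and summing the squared errors proves \eqref{eq:poly}. \qed

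\section{Proof of Lemma~\ref{lem:bulk} (bounded remainder)}
\label{app:bulk}

\subsection{Comparing two feature vectors}

\begin{lemma}[Feature comparison]
\label{lem:feature}
Let $u$ have a locally Lipschitz derivative, with $|u'(h)|+|u''(h)|\le K(1+|h|)$ almost everywhere. Let $F$ and $G$ be matrices of equal size whose rows $f_i,g_i$ have norm at most $K$, and put $\Delta_i=\|f_i\|^2-\|g_i\|^2$. For a standard Gaussian vector $X$ and every unit vector $w$,
\[
\big\|w^\top\big(u(FX)-u(GX)\big)\big\|_{L^2}\le C_K\big(\|F-G\|+\|\Delta\|\big).
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $u$ is smooth. Append to $X$ one independent coordinate per row, and define
\[
F_s=\big[\,sF+(1-s)G,\ \ \sqrt{s(1-s)}\,\diag(\|f_i-g_i\|)\,\big],\qquad 0\le s\le1.
\]
Row $i$ has squared norm $s\|f_i\|^2+(1-s)\|g_i\|^2\le K^2$, so its inner product with its $s$-derivative is $\Delta_i/2$. Moreover $\int_0^1\|\dot F_s\|\,ds\le2\|F-G\|$.

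We have $\frac{d}{ds}w^\top u(F_sX)=X^\top V$, where
\[
V=\dot F_s^\top\big(w\circ u'(F_sX)\big),\qquad \nabla V=\dot F_s^\top\diag\big(w\circ u''(F_sX)\big)F_s .
\]
The bound on the row norms gives $\E\|V\|^2+\E\|\nabla V\|_F^2\le C_K\|\dot F_s\|^2$. The trace $\Tr\nabla V=\frac12\sum_iw_iu''((F_sX)_i)\Delta_i$ has $L^2$ norm at most $C_K\|\Delta\|$. Two Gaussian integrations by parts give
\[
\E(X^\top V-\Tr\nabla V)^2=\E\|V\|^2+\E\Tr[(\nabla V)^2]\le\E\|V\|^2+\E\|\nabla V\|_F^2 .
\]
Thus $\|X^\top V\|_{L^2}\le C_K(\|\dot F_s\|+\|\Delta\|)$. Integrate over $s$.
\end{proof}

\subsection{One-step estimates}

For the rest of this appendix all neuron indices lie in $\cI$. We drop the superscript $\cI$ and write $\bar a_i,\bar f_i,\rho_i$ for the coherent neuron at $\theta_i$ and time $t$. Define
\begin{gather*}
B_t=F_t-\bar F_t,\qquad \Delta^a_{i,t}=a_{i,t}-\bar a_i,\qquad \Delta^q_{i,t}=\|f_{i,t}\|^2-\|\bar f_i\|^2-\rho_i,\\
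Y_t=\|\Delta^a_t\|^2+\|\Delta^q_t\|^2,\qquad E_t=1+\|B_t\|^2+Y_t .
\end{gather*}
For $m\in\{0,1,2\}$ and $u\in\{\sigma,\sigma',h\sigma'(h),\sigma'^2\}$, let $d^{u,m}$ be the vector with entries
\[
d^{u,m}_i=a_{i,t}^m\,u(f_{i,t}^\top x_t)-\bar a_i^m\,\Hs u(\bar f_i^\top x_t,\rho_i),
\]
and set $d_t=d^{\sigma',1}$. Stein's identity gives $\Hs(h\sigma')=\phi\,\Hs\sigma'+\rho\,\Hs\sigma''$. Subtracting \eqref{eq:coherent} from \eqref{eq:sgd} therefore yields the exact recursions
\begin{equation}
\begin{aligned}
B_{t+1}&=B_t-\gamma e_td_tx_t^\top,\\
\Delta^a_{t+1}&=(1-\gamma_a\lreg)\Delta^a_t-\gamma_ae_td^{\sigma,0},\\
\Delta^q_{t+1}&=\Delta^q_t-2\gamma e_td^{h\sigma',1}+\gamma^2\|x_t\|^2e_t^2d^{\sigma'^2,2}.
\end{aligned}
\label{eq:errors}
\end{equation}
Let $S_t=\frac1n\sum_{s<t}d_sd_s^\top$. On $\cA_t$, the first recursion and the a priori bounds give
\begin{equation}
\|B_t\|^2\le C(1+\|S_t\|),\qquad \|d_t\|^2\le Cn,\qquad \Tr S_t\le Cn .
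\label{eq:BS}
\end{equation}

\paragraph{Second moments.}
Work on $\cA_t$. Replacing $a_{i,t}^m$ by $\bar a_i^m$ changes $d^{u,m}$ by a vector of mean squared norm at most $CY_t$. For what remains, apply Lemma~\ref{lem:feature} to $[F_t,0]$ and $[\bar F_t,\diag(\sqrt{\rho_i})]$, and average over the appended coordinates using Jensen's inequality. This gives
\begin{equation}
\E_t\big[d^{u,m}(d^{u,m})^\top\big]\preceq CE_tI .
\label{eq:cov}
\end{equation}
The entries of $d^{u,m}$ have bounded fourth moments, so $\E_t\|d^{u,m}\|^4\le Cn^2$. Expand $Y_{t+1}$ using \eqref{eq:errors}, noting that $\|x_t\|^2\le Cn$ on $\cA_{t+1}$. Bounding the linear terms by \eqref{eq:cov} and the quadratic terms by the fourth moments, we obtain
\begin{equation}
\big(\E_t[\mathbf 1_{\cA_{t+1}}(Y_{t+1}-Y_t)^2]\big)^{1/2}\le CE_t/n .
\label{eq:Y}
\end{equation}

\paragraph{Quadratic forms.}
Let $r=\lceil\log^2n\rceil$, and let $P$ project onto the top $r$ right singular vectors of $\bar F_t$. Let $\cA_t'\in\mathcal F_t$ be the intersection of $\cA_t$ with $\{\|\bar F_t(I-P)\|\le1\}$. By Lemma~\ref{lem:analytic}, w.h.p.\ all the events $\cA'_t$ hold. We claim that on $\cA_t'$, for each $\mathcal F_t$-measurable $N\succeq0$, with conditional probability at least $1-n^{-3}$,
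\begin{equation}
d_t^\top Nd_t\le CE_t\big(\Tr N+\|N\|\log^2n\big).
\label{eq:quad}
\end{equation}

Condition also on $Px_t$. Then $d_t$ is a $C\sqrt{E_t}$-Lipschitz function of $(I-P)x_t$, because $\|F_t(I-P)\|\le\|B_t\|+1$. Its conditional mean $\nu$ has entries
\[
\nu_i=a_{i,t}\Hs\sigma'\big(f_{i,t}^\top Px_t,\|(I-P)f_{i,t}\|^2\big)-\bar a_i\Hs\sigma'\big(\bar f_i^\top Px_t,\rho_i+\|(I-P)\bar f_i\|^2\big).
\]
The two variances differ by at most $|\Delta^q_{i,t}|+C\|P(f_{i,t}-\bar f_i)\|$. Since $\Hs\sigma'$ is Lipschitz,
\[
\|\nu\|\le C\big(\sqrt{Y_t}+\|B_tPx_t\|+\|B_tP\|_F\big)\le C\sqrt{E_t}\log n
\]
whenever $\|Px_t\|\le\sqrt r+\log n$. The latter condition fails with probability at most $e^{-(\log n)^2/2}$.

By the Poincar\'e inequality, the conditional covariance of $d_t$ is at most $CE_tI$. So $\|N^{1/2}(d_t-\nu)\|$ has conditional mean at most $C\sqrt{E_t\Tr N}$. By Gaussian concentration, it exceeds its mean by $C\sqrt{E_t\|N\|}\log n$ with probability at most $e^{-(\log n)^2/2}$. This proves \eqref{eq:quad}.

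\subsection{A moving barrier}

Let $u_t=u_0(1+\Lambda/n)^t$, with constants $u_0\ge1$, $\Lambda$ and $\Gamma$ to be chosen. Call $t$ \emph{good} if $\cA_t'$ holds and
\[
Y_t\le u_t,\qquad S_t\prec u_tI,\qquad \Phi_t:=\Tr(I-S_t/u_t)^{-2}\le\Gamma n .
\]
Let $T_*$ be the first time $t\le T$ that is not good, with $T_*=\infty$ if there is none. Put $w_t=d_t/\sqrt{nu_{t+1}}$.

At a good time, \eqref{eq:BS} gives $E_t\le Cu_t$. Hence there is a constant $C_0$, independent of $u_0$, $\Lambda$ and $\Gamma$, such that at every good time:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\cI|\le C_0n$, $Y_0\le C_0$, $\Tr S_t\le C_0n$ and $\|w_t\|^2\le C_0/u_0$;
\item $\E_t[w_tw_t^\top]\preceq C_0I/n$, and the left side of \eqref{eq:Y} is at most $C_0u_t/n$;
\item \eqref{eq:quad} implies $w_t^\top Nw_t\le\frac{C_0}{n}(\Tr N+\|N\|\log^2n)$.
\end{enumerate}
Set $\Lambda=12C_0$ and $\Gamma=C_0(1+15C_0\tau)+1$. Then choose $u_0\ge2(C_0+1)$ so large that
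\[
C_0/u_0+C_0\sqrt{C_0\Gamma/u_0}\le1/3.
\]

\paragraph{Step 1: one update of the potential.}
Let $t<T_*\wedge T$ and $G_t=(I-S_t/u_{t+1})^{-1}$. Then $G_t\succeq I$ and $\Tr G_t^2\le\Gamma n$. Since $G_t-I=(S_t/u_{t+1})G_t$ and $S_t\preceq u_{t+1}I$, Cauchy--Schwarz gives $\Tr(G_t-I)\le n\sqrt{C_0\Gamma/u_0}$.

Let $\mathcal Q_t$ be the event that \eqref{eq:quad} holds for $N=G_t-I$ and for $N=G_t^3$. On $\mathcal Q_t$,
\[
\omega:=w_t^\top G_tw_t\le\tfrac13+o(1)\le\tfrac12,\qquad \zeta_t:=w_t^\top G_t^3w_t\le n^{2/3}.
\]
Thus $S_{t+1}\prec u_{t+1}I$. The Sherman--Morrison formula and the inequality $(w_t^\top G_t^2w_t)^2\le\omega\zeta_t$ give
\[
\Phi_{t+1}=\Tr G_t^2+\frac{2\zeta_t}{1-\omega}+\frac{(w_t^\top G_t^2w_t)^2}{(1-\omega)^2}\le\Tr G_t^2+6\zeta_t .
\]
Convexity of $x\mapsto(1-x)^{-2}$ gives $\Tr G_t^2\le\Phi_t-\frac{2\Lambda}{n}\Tr(G_t^3-G_t^2)$.

\paragraph{Step 2: summation.}
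Let $\tilde\zeta_s=\zeta_s\mathbf 1_{\mathcal Q_s}$ for $s<T_*$, and $\tilde\zeta_s=0$ otherwise. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(n^{-2/3}\sum_{s<t}(\tilde\zeta_s-2\E_s\tilde\zeta_s)\big)$ is a nonnegative supermartingale. It stays below $n$ with probability at least $1-1/n$. By (b), $\E_s\tilde\zeta_s\le C_0\Tr G_s^3/n$ for $s<T_*$. Moreover, w.h.p.\ $\mathcal Q_s$ holds for all $s<T_*\wedge T$.

Consequently, w.h.p., for all $t\le T_*\wedge T$ we have $S_t\prec u_tI$ and
\[
\Phi_t\le|\cI|+\frac{12C_0}{n}\sum_{s<t}\Tr(2G_s^2-G_s^3)+6n^{2/3}\log n\le\Gamma n ,
\]
where we used $2x^2-x^3\le5/4$ for $x\ge0$. For the same $t$, (b) and \eqref{eq:mart} with $p=2$ give, w.h.p.,
\[
Y_t\le C_0+\frac{C_0}{n}\sum_{s<t}u_s+1\le C_0+\frac{u_t}{12}+1\le u_t .
\]
Hence w.h.p.\ the time $T_*\wedge T$ is good, which means that $T_*=\infty$. Therefore $E_t\le Cu_0e^{\Lambda\tau}$ for all $t\le T$. \qed

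\section{Proof of Lemma~\ref{lem:persist} (persistence)}
\label{app:persist}

Here we use all $k$ neurons. Put $h_t=F_tP_\perp x_t$, $b_t=a_t\circ\sigma'(F_tx_t)$ and
\[
J_t=\E_t\big[b_tb_t^\top/k+e_t\diag(a_t\circ\sigma''(F_tx_t))\big].
\]
The label is independent of $P_\perp x_t$, so Gaussian integration by parts gives $\E_t[v_th_t^\top]=J_t\Sigma_t$. Hence
$N_t=\gamma(J_t\Sigma_t+\Sigma_tJ_t-v_th_t^\top-h_tv_t^\top)$ is a martingale difference. Expanding $\Sigma_{t+1}$ and discarding the positive semidefinite term $\gamma^2\|P_\perp x_t\|^2v_tv_t^\top$, we get
\[
\Sigma_{t+1}\succeq(I-\gamma J_t)\Sigma_t(I-\gamma J_t)-\gamma^2J_t\Sigma_tJ_t+N_t .
\]
On $\cA_t$, the bounds \eqref{eq:apriori}--\eqref{eq:rows} give
\[
\|J_t\|\le C(1+A_n),\qquad \|\gamma^2J_t\Sigma_tJ_t\|\le C(1+A_n)^2/n,\qquad \E_t\|N_t\|_F^2\le C\gamma^2k\Tr\Sigma_t\le C.
\]

Let $\Pi_t=(I-\gamma J_{t-1})\cdots(I-\gamma J_0)$. Then $\Pi_{t+1}$ is $\mathcal F_t$-measurable, and $\|\Pi_t^{\pm1}\|\le M_n:=e^{C(1+A_n)}=k^{o(1)}$. By Doob's inequality, w.h.p.\ all partial sums of $\Pi_{t+1}^{-1}N_t\Pi_{t+1}^{-\top}$ have Frobenius norm at most $k^{3/5}$. Conjugating the recursion and summing gives, for all $s\le t\le T$,
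\[
\Pi_t^{-1}\Sigma_t\Pi_t^{-\top}\succeq\Pi_s^{-1}\Sigma_s\Pi_s^{-\top}-3k^{3/5}I .
\]
Each conjugation changes every eigenvalue by a factor between $M_n^{-2}$ and $M_n^2$. Hence $\lambda_j(\Sigma_t)\ge M_n^{-4}\lambda_j(\Sigma_s)-3k^{3/5}$. \qed

\section{Creation of spikes at early times}
\label{app:creation}

Let $\bar\Sigma_t=\bar F_tP_\perp\bar F_t^\top$ and $K_t=\E_t[\bar v_t\bar v_t^\top]$. Let $K_t^0$ be the conditional second-moment matrix of the vector $\big(\bar a_i\Hs\sigma'(\bar f_i^\top P_\perp x_t,\rho_i)\big)_{i\in\cI}$. It is obtained from $K_t$ by deleting the error factor and setting the teacher coordinates to zero. By \eqref{eq:hermite},
\begin{equation}
K_t^0=\sum_{p\ge0}\frac1{p!}\,\mathsf D_p\,\bar\Sigma_t^{\circ p}\,\mathsf D_p,\qquad \mathsf D_p=\diag\big(\bar a_i\kappa_p(q_i)\big),\qquad q_i=\rho_i+\|P_\perp\bar f_i\|^2 .
\label{eq:K0}
\end{equation}
By the Schur product theorem, every term is positive semidefinite, and $M\succeq N\succeq0$ implies $M^{\circ p}\succeq N^{\circ p}$. By \eqref{eq:real}, $|q_i-1|\le Ct/n$ on $\cA_t$.

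\subsection{From Hermite modes to eigenvalues}

We use the following Remez inequality \cite{BG}. If $U\subset\R^d$ is a convex body, $V\subset U$ has positive Lebesgue measure, and $\pi$ is a real polynomial of degree at most $m$, then
\begin{equation}
\sup_U|\pi|\le\big(4d\,|U|/|V|\big)^m\sup_V|\pi| .
\label{eq:remez}
\end{equation}

\begin{lemma}[The error factor cannot cancel a mode]
\label{lem:remez}
There is $\vartheta_0\in(0,1/5]$ such that, on $\cA_t$, for $t\le\vartheta_0n$ and all $j$,
\[
\E_te_t^2\ge c,\qquad \lambda_j(K_t/k)\ge c\,\lambda_j(K^0_t/k)^2 .
\]
\end{lemma}

\begin{proof}
Write $x_t=\Xi z+x^\perp$. By \textbf{A2}, there is a centered ball $U\subset\R^{k_\star}$ of some radius $R$ with $\Var(y\mid z\in U)=4\varsigma^2>0$. By \eqref{eq:apriori}--\eqref{eq:rows},
\[
\|\nabla_z\hat y_t\|\le Ck^{-1}\|a_t\|\,\|F_t\Xi\|_F\le C\big(n^{-1/2}+\sqrt{t/n}\big).
\]
For small $\vartheta_0$ and each $x^\perp$, the prediction therefore varies by at most $\varsigma$ over $z\in U$. It follows that $\E_t[e_t^2\mid x^\perp,z\in U]\ge\varsigma^2$, which proves the first claim. The error is bounded, and the Gaussian density is bounded above and below on $U$. Hence the set
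\[
U'=\{z\in U:\E_t[e_t^2\mid z,x^\perp]\ge\varsigma^2/2\}
\]
has measure at least $2\beta|U|$, where $\beta>0$ does not depend on $x^\perp$, $t$ or $n$.

Fix a unit vector $w\in\R^{\cI}$ and a value of $x^\perp$, and put
\[
\Psi(z)=\frac1{\sqrt k}\sum_{i\in\cI}w_i\bar a_i\Hs\sigma'\big(\bar f_i^\top(\Xi z+x^\perp),\rho_i\big),\qquad N^2=\int_{U'}\Psi^2\,dz,\qquad M=\frac{4k_\star}{\beta}.
\]
By \eqref{eq:heat} and $\|w\|_1\le\sqrt k$, the function $\Psi$ is entire and bounded by $C$ on the complex ball of radius $M^2R$, uniformly in $w$ and $x^\perp$. Its Taylor polynomial $\pi_m$ of degree $m$ at the origin thus satisfies $|\Psi-\pi_m|\le CM^{-2m}$ on $U$. By Chebyshev's inequality, $|\Psi|\le CN$ on a subset of $U'$ of measure at least $\beta|U|$. Then \eqref{eq:remez} gives
\[
|\Psi(0)|=|\pi_m(0)|\le C\big(M^mN+M^{-m}\big)\qquad\text{for all }m\ge0 .
\]
Since $N\le C$, optimizing over $m$ gives $\Psi(0)^2\le CN$. Therefore $\Psi(0)^4\le C\,\E_t[e_t^2\Psi(z)^2\mid x^\perp]$. Averaging over $x^\perp$ and using Jensen's inequality, we obtain $(w^\top K_t^0w/k)^2\le Cw^\top K_tw/k$. The Courant--Fischer formula completes the proof.
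\end{proof}

For $\vartheta\in(0,\vartheta_0]$, let $\cW_\vartheta$ be the set of integers in $[\vartheta n/2,\vartheta n)$.

\begin{lemma}[Injected modes become eigenvalues]
\label{lem:transfer}
Fix $\vartheta\le\vartheta_0$ and let $\epsilon_j=\min_{s\in\cW_\vartheta}\lambda_j(K_s^0/k)$. There is $c_\vartheta>0$ such that w.h.p., for all $j$ and all $t\in[\vartheta n,n/4]$,
\[
\lambda_j(\bar\Sigma_t)\ge c_\vartheta\,k\,\epsilon_j^4-k^{2/3}.
\]
\end{lemma}

\begin{proof}
We have $\bar F_t=-\gamma[\bar v_0,\dots,\bar v_{t-1}]X_t$, so \eqref{eq:smin} gives $\bar\Sigma_t\succeq\frac cn\sum_{s\in\cW_\vartheta}\bar v_s\bar v_s^\top$. Since $\|\bar v_s\|^2\le Ck$, the martingale sum $\frac1n\sum_{s\in\cW_\vartheta}(\bar v_s\bar v_s^\top-K_s)$ has mean squared Frobenius norm $O(k)$. It therefore suffices to prove $\lambda_j(\bar K)\ge c_\vartheta\epsilon_j^4$ for $\bar K=\frac1{nk}\sum_{s\in\cW_\vartheta}K_s$.

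Let $R_j(M)=\sum_{m\ge j}\lambda_m(M)$. By Ky Fan's principle, this is the minimum of $\Tr[M(I-Q)]$ over orthogonal projectors $Q$ of rank $j-1$, so it is superadditive. Lemma~\ref{lem:remez} then gives $R_j(\bar K)\ge c\vartheta\epsilon_j^2=:2\epsilon$. We may assume $\epsilon>0$, and we have $\epsilon\le C$.

The projectors in \eqref{eq:poly} do not depend on time, so $R_{m+1}(\bar K)\le Ce^{-cm}$. This is at most $\epsilon$ for some $m\le C/\epsilon$. Hence $m\lambda_j(\bar K)\ge R_j(\bar K)-R_{m+1}(\bar K)\ge\epsilon$, and $\lambda_j(\bar K)\ge c\epsilon^2$.
\end{proof}

\subsection{Finitely many spikes}

\begin{lemma}[The first direction]
\label{lem:first}
Fix $\vartheta\le\vartheta_0$ and put $W_s=-\gamma\kappa_\sigma P_\perp\sum_{u<s}e_ux_u$. W.h.p., for all $s\in\cW_\vartheta$,
\[
\|W_s\|\ge c\sqrt\vartheta,\qquad \sup_{|\theta|\le A}\|P_\perp\bar f_s(\theta)-\theta W_s\|\le C\vartheta,
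\]
where $c$ and $C$ do not depend on $\vartheta$.
\end{lemma}

\begin{proof}
By \eqref{eq:smin}, \eqref{eq:mart} and Lemma~\ref{lem:remez}, $\|W_s\|^2\ge\frac cn\sum_{u<s}e_u^2\ge c\vartheta$.

Now fix $\theta$. By \eqref{eq:real} and the Lipschitz property of $\Hs\sigma'$, we have $|\bar a_u\langle\sigma'\rangle_u-\theta\kappa_\sigma|\le C(|\bar f_u^\top x_u|+\vartheta)$ for $u<\vartheta n$. Also $\E_u(\bar f_u^\top x_u)^2\le C\vartheta$. The bound on $\|X_s\|$ and \eqref{eq:mart} give, w.h.p.,
\[
\|P_\perp\bar f_s(\theta)-\theta W_s\|^2\le\frac Cn\sum_{u<\vartheta n}\big((\bar f_u^\top x_u)^2+\vartheta^2\big)\le C\vartheta^2 .
\]
Apply this on a finite $\vartheta$-net of $[-A,A]$. It extends to all $\theta$ because $\bar f_s$ is $C$-Lipschitz and $\|W_s\|\le C$.
\end{proof}

\begin{lemma}[Spikes of order $k$]
\label{lem:finite}
Suppose that the support of $\mu|_{\cJ}$ contains $L<\infty$ distinct nonzero points, and that either their absolute values are distinct or $\sigma'$ is not even. For each $\vartheta_1\in(0,1/5]$ there is $c'>0$ such that w.h.p.\ $\lambda_L(\bar\Sigma_t)\ge c'k$ for all $t\in[\vartheta_1n,n/4]$.
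\end{lemma}

\begin{proof}
Let $\mathcal P=\{p:\kappa_p(1)\ne0\}$. The even part of $\sigma'$ is nonzero by \textbf{A3} and is the derivative of a bounded function, so it is not a polynomial. Thus $\mathcal P$ contains infinitely many even integers. If $\sigma'$ is not even, the same argument gives infinitely many odd ones.

Suppose that weights $w(\theta)$, supported on the $L$ points and not all zero, satisfy $\sum_\theta w(\theta)\theta^{p+1}=0$ for all $p\in\mathcal P$. Let $b$ be the largest absolute value that carries a nonzero weight. Letting $p\to\infty$ through even values gives $w(b)=w(-b)$. This is impossible if the absolute values are distinct. If $\sigma'$ is not even, odd values give $w(b)=-w(-b)$, again a contradiction. Hence there are $p_1,\dots,p_L\in\mathcal P$ such that the functions $\kappa_{p_m}(1)\theta^{p_m+1}$ are linearly independent on the support. By continuity, their Gram matrix in $L^2(\mu|_{\cJ})$ is positive definite.

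Let $\vartheta\le\min(\vartheta_0,\vartheta_1)$ and $s\in\cW_\vartheta$, and put $\ell_i=\bar f_s(\theta_i)^\top W_s/\|W_s\|^2$. Then $\bar\Sigma_s\succeq\|W_s\|^2\ell\ell^\top$, and Lemma~\ref{lem:first} gives $|\ell_i-\theta_i|\le C\sqrt\vartheta$. By \eqref{eq:K0}, $K_s^0\succeq c'_\vartheta VV^\top$, where
\[
V_{im}=\bar a_i\kappa_{p_m}(q_i)\ell_i^{p_m}=\kappa_{p_m}(1)\theta_i^{p_m+1}+O(\sqrt\vartheta).
\]
The constants here may depend on $p_1,\dots,p_L$. By the law of large numbers, $V^\top V/k$ is within $O(\sqrt\vartheta)+o(1)$ of the positive definite Gram matrix above. For a sufficiently small fixed $\vartheta$, the eigenvalue $\lambda_L(K_s^0/k)$ is therefore bounded below by a positive constant, uniformly over $s\in\cW_\vartheta$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Two spikes generate logarithmically many}

\begin{lemma}[Geometric lower bound]
\label{lem:geometric}
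Assume \textbf{B1}--\textbf{B2}, and let $\cJ$ be a nondegenerate compact subinterval of the interval in \textbf{B1} with $0\notin\cJ$. For every sufficiently small fixed $\vartheta$ there is $C_\vartheta$ such that w.h.p.
\[
\lambda_j(\bar\Sigma_{\lceil\vartheta n\rceil})\ge ke^{-C_\vartheta j}-k^{2/3}\qquad\text{for all }1\le j\le\log k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:real} and Lemma~\ref{lem:first}, if $\vartheta$ is small then w.h.p., for all $s\in\cW_\vartheta$, $i\in\cI$ and $\theta\in\cJ$,
\[
|\bar a_i|\ge c,\qquad |q_i-1|\le\delta_0,\qquad \|P_\perp\bar f_s(\theta)-\theta W_s\|\le|\theta|\,\|W_s\|/10 .
\]
Fix such a $\vartheta$ and allow all constants to depend on it. Any two of the vectors $P_\perp\bar f_s(\theta)$, $\theta\in\cJ$, then have inner product at least $c$. Lemma~\ref{lem:finite}, with $L=2$ and $\vartheta_1=\vartheta/2$, gives $\lambda_2(\bar\Sigma_s)\ge ck$ for all $s\in\cW_\vartheta$. Fix $s\in\cW_\vartheta$; the bounds below are uniform in $s$.

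\emph{Step 1: two coordinates.} Choose $\theta'\in\cJ$, and let $w_1$ be the unit vector along $P_\perp\bar f_s(\theta')$. The squared distances of the rows of $\bar F_sP_\perp$ from the line $\R w_1$ sum to at least $\lambda_2(\bar\Sigma_s)$. Hence there are $\theta''\in\cJ$ and a unit vector $w_2\perp w_1$ in the range of $P_\perp$ with $w_2^\top\bar f_s(\theta'')\ge c$. On $\cJ$, define
\[
\ell(\theta)=w_1^\top\bar f_s(\theta)\in[c,C],\qquad \chi(\theta)=w_2^\top\bar f_s(\theta)/\ell(\theta).
\]
The function $\chi$ is $C$-Lipschitz and vanishes at $\theta'$. Its image is an interval containing $[0,c_1]$ for a constant $c_1>0$.

\emph{Step 2: a Vandermonde bound.} Let $1\le p\le\log^2k$, and let $\pi$ be a real polynomial of degree at most $p$ whose coefficient vector has norm one. By Parseval's identity, its maximum modulus on the unit circle is at least one. The Bernstein--Walsh inequality bounds this maximum by $C^p\max_{[0,c_1]}|\pi|$. Thus $M:=\max_{\chi(\cJ)}|\pi|\ge e^{-Cp}$.

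Markov's inequality for polynomials gives $|\pi'|\le2p^2M/c_1$ on $\chi(\cJ)$. So $|\pi(\chi(\theta))|\ge M/2$ on a subinterval of $\cJ$ of length $c/p^2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every interval $\cJ'$ contains at least $k\mu(\cJ')-k^{2/3}$ of the $\theta_i$. Together with \textbf{B1}, this gives
\begin{equation}
\sum_{i\in\cI}\pi(\chi(\theta_i))^2\ge ke^{-Cp}
\label{eq:vander}
\end{equation}
simultaneously for all such $s$, $p$ and $\pi$.

\emph{Step 3: one Hermite degree.} Given $j\le\log k$, take $p\in[j,j/\delta_0]$ from \textbf{B2}. Write $\ell_i=\ell(\theta_i)$ and $\chi_i=\chi(\theta_i)$. Projecting onto $w_1$ and $w_2$ shows that $\bar\Sigma_s\succeq\big(\ell_i\ell_{i'}(1+\chi_i\chi_{i'})\big)_{i,i'}$. Keep only the term of degree $p$ in \eqref{eq:K0}, expand $(1+\chi_i\chi_{i'})^p$, and bound the binomial coefficients below by one. We obtain
\[
K_s^0\succeq VV^\top,\qquad V_{im}=\frac{\bar a_i\kappa_p(q_i)\ell_i^p}{\sqrt{p!}}\,\chi_i^m,\qquad 0\le m\le p .
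\]
The factor multiplying $\chi_i^m$ has absolute value at least $e^{-Cp}$. By \eqref{eq:vander}, $V^\top V\succeq ke^{-Cp}I_{p+1}$. Hence $\lambda_j(K_s^0/k)\ge\lambda_{p+1}(K_s^0/k)\ge e^{-Cj}$, and Lemma~\ref{lem:transfer} finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:discrete} and~\ref{thm:ladder}}
\label{app:theorems}

Deleting rows cannot increase singular values. So Lemma~\ref{lem:bulk} gives $s_j(F_sP_\perp)\ge s_j(\bar F_sP_\perp)-C$, and therefore $\lambda_j(\Sigma_s)\ge\frac12\lambda_j(\bar\Sigma_s)-C$. Combined with Lemma~\ref{lem:persist}, this shows that w.h.p.
\begin{equation}
\lambda_j(\Sigma_t)\ge e^{-C(1+A_n)}\lambda_j(\bar\Sigma_s)-2k^{2/3}\qquad\text{for all }s\le t\le T\text{ and }j\le|\cI|.
\label{eq:carry}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:discrete}.}
Let $\cJ$ contain the support of $\mu$, and recall that $A_n$ is constant. All the lower bounds follow from Lemma~\ref{lem:finite} with $\vartheta_1=\min(\tau_0/2,1/5)$ and from \eqref{eq:carry} with $s=\lceil\vartheta_1n\rceil$.

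For the upper bounds, $\bar F_t$ has at most $L_+$ distinct rows, so its rank is at most $L_+$. If $\sigma$ is odd, \eqref{eq:coherent} is invariant under $(\bar a,\bar f,\rho)\mapsto(-\bar a,-\bar f,\rho)$. Then $\bar f_t(-\theta)=-\bar f_t(\theta)$, and the rank is at most $L_-$. In both cases Lemma~\ref{lem:bulk} and Weyl's inequality bound the next singular value of $F_t$ by $C$. \qed

\paragraph{Proof of Theorem~\ref{thm:ladder}.}
Apply Lemma~\ref{lem:geometric} with a fixed small $\vartheta\le\tau_0/2$, and then \eqref{eq:carry}. For $\tau_0n\le t\le T$ and $j\le\log k$, this gives
\begin{equation}
\lambda_j(\Sigma_t)\ge e^{-C(1+A_n)}ke^{-Cj}-3k^{2/3}.
\label{eq:final}
\end{equation}
Since $e^{C(1+A_n)}=k^{o(1)}$, part (ii) follows.

Now suppose that $\mu$ has compact support. The upper bound in \eqref{eq:ladder} is Theorem~\ref{thm:upper}. By \eqref{eq:final}, there are constants $c_2,C_2>0$ such that $\lambda_j(\Sigma_t)\ge ke^{-C_2j}$ for $j\le c_2\log k$.

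It remains to bound the bulk from below. Apply Lemma~\ref{lem:bulk} with an interval $\cJ$ that contains the whole support. Its second bound and $\rho_t\ge\rho_-$ give
\[
\|F_t\|_F^2\ge\|\bar F_t\|_F^2+\rho_-k-C\sqrt k.
\]
With $r=\lceil\log^2n\rceil$, its first bound gives
\[
\sum_{j\le r}\lambda_j(F_tF_t^\top)\le\big(\|\bar F_t\|_F+C\sqrt r\big)^2\le\|\bar F_t\|_F^2+o(k).
\]
The remaining eigenvalues thus sum to at least $\rho_-k/2$, and each is at most $C$ by Theorem~\ref{thm:upper}. At least $ck$ of them must exceed $\rho_-/4$. By interlacing, and after decreasing $c$, we get $\lambda_j(\Sigma_t)\ge\rho_-/4$ for all $j\le ck$.

For $j\le c_2\log k$, averaging the two lower bounds gives $\lambda_j(\Sigma_t)\ge ke^{-(C_2+1)j}+\rho_-/8$. For $c_2\log k<j\le ck$, we have $ke^{-Cj}\le1/k$ as soon as $C\ge2/c_2$, so the bulk bound suffices. This proves \eqref{eq:ladder}.

Finally, let $u\in[2C,k^{1-\epsilon}]$. By \eqref{eq:ladder}, $\lambda_j>u$ whenever $j<(\epsilon/C)\log k$, and $\lambda_j\le u$ whenever $j\ge c^{-1}\log k$. This gives the count. \qed

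\end{document}
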